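\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\edb}{\mathit{edb}}
\newcommand{\Ft}{\mathbb{F}_2}
\newcommand{\pf}{\noindent Proof: }
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{On the Number of Stable Models per Solution\\ over Unordered Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marek and Remmel \cite{mr03} proved that the stable models of a single
$\mathrm{DATALOG}^{\neg}$ program correspond one-to-one to the accepting
computations of an $\mathit{NP}$ machine, provided that the instance is supplied
as a string. When the instance is a database with $n$ unordered constants, the
standard remedy is to guess an order, at a price of $n!$ stable models per
solution. We determine the right price for programs that can count and can use the
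integers $0,\ldots,n$. Every isomorphism-invariant search problem whose solutions
are relations checkable in polynomial time has such a program with $2^{O(n)}$
stable models per solution. For one polynomial time problem, no such program
achieves $2^{o(n)}$.

The upper bound rests on a theorem about fixed-point logic with counting (FPC).
For every fixed signature, $O(n)$ guessed bits suffice for FPC to define an ordered
copy of any finite structure. For arity at most two, a fixed number of guessed
unary predicates suffices. Hence every polynomial time property of graphs is
expressible by monadic existential quantifiers followed by an FPC sentence, and
every graph has a coloring with a bounded number of colors that is identified by
the Weisfeiler--Leman algorithm of bounded dimension.
\end{abstract}

\section{Introduction}\label{intro}

In Answer Set Programming (ASP) one writes a single program for a problem, adds
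the facts describing an instance, and reads the solutions from the stable models
\cite{gl88}. Ideally, the instance is used as it stands and each solution appears
once. This paper asks how far these two aims can be met together.

Each has been met separately. Schlipf \cite{sch95}, building on Fagin's theorem
\cite{fa74}, showed that Stable Logic Programming expresses all $\mathit{NP}$
properties of finite databases. His theorem needs no order on the constants, but it
does not control the number of stable models. Marek and Remmel \cite{mr03} obtained
a one-to-one correspondence between stable models and accepting computations.
Their extensional database contains a segment of the integers, and the instance is
written on cells numbered by that segment. Thus the objects of the instance have
been ordered before the program sees them.

We keep the integers and withdraw the ordering of the instance. In particular, the
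program may not compare the names of constants, although practical grounders
permit this. We do let the program count, as ASP systems have done since the
cardinality constraints of {\em smodels} \cite{sns02}. Our upper bounds use this
ability, which is absent from the language of \cite{mr03}.

A program can always guess an order on the $n$ constants and then simulate a
machine. This produces $n!$ stable models per solution. Even a polynomial time
canonical labeling algorithm would not remove the difficulty, since a structure
has as many canonical orders as automorphisms. At the other extreme, a program can
evaluate formulas of fixed-point logic with counting (FPC) without guessing
anything. This logic defines ordered copies of many structures, for instance of
the graphs in any class with an excluded minor \cite{gr17}. However, Cai, F\"urer
and Immerman \cite{cfi92} showed that it does not express all polynomial time
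properties. The question is therefore how much must be guessed to close the gap.

We shall prove that the answer is $\Theta(n)$ bits, in place of the
$\Theta(n\log n)$ bits of an order. Specifically, we show the following.
\begin{enumerate}
\item For each signature, every structure has a labeling of its elements by
integers, of total length $O(n)$, from which fixed FPC formulas define an
isomorphic copy of the structure on the integers.
\item If all relations have arity at most two, the labels can be bounded by an
absolute constant.
\item Consequently, $2^{O(n)}$ stable models per solution suffice for every
isomorphism-invariant search problem whose solutions are relations checkable in
polynomial time.
\item There is such a problem for which $2^{o(n)}$ stable models do not suffice,
whatever the arities of the predicates that the program guesses.
\end{enumerate}
The copy in (1) and (2) is defined without defining an isomorphism onto it. This is
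what allows large automorphism groups to remain unbroken.

The closest earlier work known to us is algorithmic. Goldberg \cite{go83} and
Corneil and Goldberg \cite{cg84} gave combinatorial $2^{O(n)}$ algorithms for
isomorphism and canonical numbering of graphs, which individualize vertices and
split the graph into independent sections. It may well be possible to extract the
graph case of (1) from their analysis. It does not give (2), because the
individualized vertices need different labels. For higher arities, the algorithms
of simply exponential or better running time that we know compute with permutation
groups on an ordered input \cite{lu99,sw19,ba19}. Randomly chosen identifiers,
which take order $\log n$ bits per vertex, are the usual way to make refinement
methods universal \cite{acgl21}.

Several of our ingredients have precedents. Sampling distinguishing points is due
to Babai \cite{ba81}, whose bound for primitive coherent configurations we also
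use. Our passage to a sparse structure is an analogue, for arbitrary arity, of
Zemlyachenko's valence reduction \cite{zkt85}, and is related in spirit to mutual
algebraicity \cite{lt18}. Coloring along systems of blocks with few colors is
familiar for permutation groups \cite{se96}. The lower bound uses the structures of
\cite{cfi92} and a support argument of the kind used in \cite{drr08}.

\section{Technical preliminaries}\label{prelim}

Logarithms are to base 2. A {\em database} $D$ is a finite relational structure
whose domain $V$ has $n\ge1$ elements and is disjoint from the integers. The set
$\edb(D)$ consists of the facts of $D$, facts listing $V$, facts listing
$0,\ldots,n$ with their successor relation, and the equality and inequality facts
for these constants.

A {\em program} is a finite set of clauses without constants or function symbols.
The head of a clause is an atom. Its body consists of atoms, negated atoms and
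{\em counting literals}
\[
\#\{Y: q(\overline X,Y)\}=Z ,
\]
in which the variable $Y$ is local. The reduct of the ground program by a set $M$
of atoms is formed by evaluating the negated atoms and counting literals in $M$. A
clause in which one of them fails is deleted, and they are erased from the other
clauses. The set $M$ is {\em stable} if it is the least model of its reduct
\cite{gl88,ks91}. In the programs we construct, no ground atom depends on itself
through a counting literal once the arithmetic conditions are evaluated. So the
differences between semantics of recursive aggregates do not affect them.

A {\em generic search problem} consists of signatures $\sigma$ and $\tau$ and a
nondeterministic polynomial time machine $T$. The machine reads a
$\sigma$-database $D$ together with $\tau$-relations $S$ on $V$, written out in some
order of $V$. Whether it accepts must not depend on that order. If it accepts, $S$
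is a {\em solution} for $D$. Let $a(D,S)$ be the maximum, over all orders, of the
number of accepting computations. When $T$ is deterministic, $a(D,S)=1$ for every
solution. A program $P$ {\em solves} the problem if, for every $D$, the restrictions
to $\tau$ of the stable models of $\edb(D)\cup P$ are exactly the solutions for $D$.

The logic FPC has two sorts, $V$ and the ordered set $\{0,\ldots,n\}$. It extends
first-order logic by counting and inflationary fixed points. Integers bounded by a
fixed polynomial in $n$ are represented by tuples. A relation on the second sort is
{\em numerical}. An {\em ordered copy} of a structure is an isomorphic structure on
an initial segment of the integers. ``Definable'' will mean definable by FPC
formulas that depend only on the signature. We use the following standard facts
\cite{ot97,gr17}.
\begin{enumerate}
\item[(F1)] Every polynomial time function of numerical relations is definable.
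This is the Immerman--Vardi theorem.
\item[(F2)] Suppose that a numerical relation is definably attached to each tuple
in a definable set. The {\em rank} of a tuple is the number of tuples whose relation
is lexicographically smaller. Ranks are definable, and so is the {\em dictionary},
the numerical relation that translates each rank back into its relation.
\item[(F3)] A definable operation on relations of fixed arities can be iterated
polynomially many times, with all intermediate results retained.
\item[(F4)] If each part of a definable partition has a definable ordered copy, then
so does the disjoint union of the parts. One sorts the copies, counts how often each
occurs, and places them on consecutive intervals.
\end{enumerate}
Constructions can be performed in all parts of a partition at once, by using any
element of a part as a parameter.

A {\em labeling} is a map $\lambda$ from $V$ to the positive integers, bounded by a
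fixed polynomial in $n$. Its {\em cost} is $\sum_v\lceil\log\lambda(v)\rceil$. The
number of labelings of cost at most $Cn$ is at most
\begin{equation}\label{count}
\sum_\lambda 4^{Cn}\prod_{v}\lambda(v)^{-2}\le(2\cdot4^C)^n .
\end{equation}

Finally, we recall coherent configurations \cite{cp19}. A coloring $\chi$ of
$W\times W$ is {\em coherent} if diagonal and off-diagonal pairs have different
colors, and $\chi(x,y)$ determines both $\chi(y,x)$ and the multiset of pairs
$(\chi(x,z),\chi(z,y))$, $z\in W$. The Weisfeiler--Leman algorithm computes the
coarsest coherent refinement of a coloring, and this refinement is definable.

The color classes are the {\em basis relations}, and the diagonal colors partition
$W$ into {\em fibers}. Each basis relation lies in a product $X\times Z$ of fibers,
with constant out-degree on $X$ and constant in-degree on $Z$. Unions of basis
relations are {\em invariant}. Invariant relations are closed under Boolean
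operations, converse and composition. An invariant equivalence relation on a fiber
has {\em blocks} of equal size. It is {\em proper} if it has at least two blocks.
Coloring each pair of blocks by the set of basis relations that meet it gives a
coherent {\em quotient}. If the equivalence is maximal among proper ones, the quotient
is {\em primitive}, that is, it has one fiber and equality is its only proper
invariant equivalence. We call a quotient a {\em clique} if all its off-diagonal pairs
have one color. We shall need two classical bounds.
\begin{enumerate}
\item[(B)] If a primitive coherent configuration on $m$ points is not a clique, then
for any $x\ne y$ at least $(\sqrt m-1)/2$ points $z$ satisfy
$\chi(x,z)\ne\chi(y,z)$ \cite{ba81}.
\item[(E)] If at least $t\ge1$ of the real numbers $a_i$ are nonzero and the $b_i$
are independent uniform bits, then $\sum a_ib_i=0$ with probability at most
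$t^{-1/2}$ \cite{er45}.
\end{enumerate}

\section{Uniform coding of unordered databases by a logic program}\label{coding}

Our plan is to take the database apart while keeping numerical records, and then to
reassemble it on the integers.

Let $r\ge2$ bound the arities in the signature. A {\em state} is a partition of $V$
into {\em parts}, together with a coloring of the $r$-tuples inside each part by
polynomially bounded integers. The initial state has one part, and colors each tuple
by its atomic type in $D$. A {\em step} either fails, or subdivides each part $W$,
colors the new parts, and produces a numerical relation called the {\em table} of
$W$. The subdivision may be trivial. The step is {\em reversible} if there is a
polynomial time algorithm which, given the table and any isomorphic copy of the
subdivided and recolored $W$, returns the corresponding copy of the old coloring of
$W$.

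Suppose that a reversible step is definable from the current state, the step number
and a labeling $\lambda$. We iterate it a prescribed polynomial number of times from
the initial state. We call $\lambda$ {\em successful} if no step fails and all parts
become singletons.

\begin{lemma}\label{unwind}
Success is definable, and if $\lambda$ is successful, an ordered copy of
$(D,\lambda)$ is definable.
\end{lemma}
\pf By (F3), all states and tables are definable. We now go through the states
backwards, defining an ordered copy of each part with its coloring and its labels.
This is immediate for singletons. Given copies of the parts into which $W$ was
divided, form their disjoint union by (F4) and apply the reversing algorithm by
(F1). Another use of (F3) brings us to the initial state, whose colors determine the
relations of $D$. \eop

\subsection{Databases of arbitrary arity}\label{general}

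We begin with two elementary lemmas. The first is a symmetric form of the usual
kernel for the hitting set problem; see \cite{fg06}. A set {\em hits} a family if it
meets every member. When speaking of hitting and disjointness, we identify a tuple
with the set of its entries.

\begin{lemma}\label{hit}
From a family $\mathcal E$ of nonempty sets of size at most $r$ and an integer
$h\ge1$, one can define a set $H$ that hits $\mathcal E$. If some set of size at most
$h$ hits $\mathcal E$, then $|H|\le rh^r$.
\end{lemma}
\pf For $i=r-1,\ldots,1$, call an $i$-element set {\em popular} if it is contained in
more than $h^{r-i}$ members of the current family. Delete all members containing a
popular $i$-element set, and insert the popular sets. Let $H$ be the union of the
final family. Every original member contains a final member, so $H$ hits
$\mathcal E$.

Suppose that $H_0$ hits $\mathcal E$ and $|H_0|\le h$. We claim that after stage $i$,
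the set $H_0$ hits the family and every $i$-element set lies in at most $h^{r-i}$
members. With $i=r$, this holds at the start. By induction, an $i$-element set $A$
disjoint from $H_0$ lies in at most $h\cdot h^{r-i-1}$ members, since each of them
contains $A\cup\{v\}$ for some $v\in H_0$. So $H_0$ meets all popular sets. After the
replacement, a popular set lies in one member, and other $i$-element sets lie in no
new member. This proves the claim. The final family therefore has at most
$h\cdot h^{r-1}$ members. \eop

\begin{lemma}\label{markers}
Let a graph have $w$ vertices and degrees at most $\Delta$, where $\Delta,L\ge1$.
There is a set of at most $2w/L$ vertices, called markers, such that in each
component at most $\Delta L$ vertices have any given list of distances to the markers.
\end{lemma}
\pf Start with the partition into components. Suppose that a cell $X$ has more than
$\Delta L$ vertices. Choose $z$ in its component minimizing $\sum_{x\in X}d(z,x)$. For
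a neighbor $y$ of $z$, put $X_y=\{x\in X:d(y,x)<d(z,x)\}$. Minimality gives
$|X_y|\le|X|/2$. These sets cover $X\setminus\{z\}$, so one of them has at least $L$
elements. Make $y$ and $z$ markers, and split $X$ into $X_y$ and its complement. Each
split increases the number of cells of size at least $L$, so there are at most $w/L$
splits. Within a component, the distances to the markers determine the final cell.
\eop

\begin{proposition}\label{anyarity}
For each signature there are a definable reversible step and a constant $C$ such
that every database has a successful labeling of cost at most $Cn$.
\end{proposition}
\pf Put $N_i=2^{2^i}$. Let $i_0$ be a sufficiently large constant depending on $r$,
and let $I\ge i_0$ be least with $N_I\ge n$. We number the steps
$I,I-1,\ldots,i_0$. The {\em classes} of a part with coloring $\chi$ are determined by
$c(v)=\chi(v,\ldots,v)$. For the intended labeling, all classes will have size at most
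$N_i$ when step $i$ begins.

Each step has at most $R=\binom r2+2$ {\em rounds}. In round $\rho$ of step $i$, an
element $v$ with
\[
\lambda(v)=2^{Ri+\rho}(2a-1)
\]
receives the {\em name} $(c(v),a)$, unless it is already named. An element that is
alone in its class has the name $(c(v),0)$ from the start of the step. Names last
until the end of the step, and the step fails if two elements of a part have the same
name. To {\em name} an element in the argument below means to give it the appropriate
label, with $a$ its position in a fixed enumeration of its class. Elements that never
need a label have $\lambda(v)=1$.

Consider a step $i>i_0$ and a part $W$ of size $w$. Put
\[
L=4^i,\qquad t=L^{r+1},\qquad h=2r^2t,\qquad K=rh^r,\qquad \Delta=r^4K^rL .
\]
These are polynomials in $L$, whereas $N_i=2^{\sqrt L}$. We can therefore choose
$i_0$ so that, for all $i>i_0$,
\begin{equation}\label{large}
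rK^rN_i^re^{-L}\le 1/L\qquad\mbox{and}\qquad \Delta L\le N_{i-1}.
\end{equation}

\smallskip\noindent{\em Lowering the arity.}
Let $\psi$ be a coloring of $W^k$, where $2\le k\le r$; initially $\psi=\chi$. We
replace it by a coloring of $W^{k-1}$ and a small set of {\em records}, each being a
tuple of elements with some integers attached. By (F2), we may assume that the color
of a tuple determines the colors of its rearrangements. We construct sets
$X_j\subseteq W^j$ for $1\le j\le k$, with $X_1=W$ and $|X_j|\le wK^{j-1}$.

Suppose that $X_j$ is given and $j<k$. Call $x,y\in X_j$ {\em far} if their
corresponding entries lie in the same classes and there are $t$ pairwise disjoint
tuples $z\in W^{k-j}$ with $\psi(xz)\ne\psi(yz)$. There are at most $wK^rN_i^r$ far
pairs. Sample the elements of $W$ independently with probability $1/L$. For a given far
pair, the probability that none of its $t$ tuples is contained in the sample is at most
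$(1-L^{-r})^t\le e^{-L}$. Whenever this happens, add the entries of $x$ to the sample.
By (\ref{large}), the expected size of the resulting set is at most $2w/L$. Choose an
outcome of at most that size and spend one round naming it.

The {\em type} of $x\in X_j$ consists of the classes and names of its entries and of
the values $\psi(xz)$ for all tuples $z$ of named elements. Writing each $z$ by names
makes the type a numerical relation, which we replace by its rank. Two tuples $x,y$ of
the same type are not far. Hence the tuples $z$ with $\psi(xz)\ne\psi(yz)$ are hit by
a set $H_{xy}$ of size at most $rt$, namely the entries of a maximal disjoint
subfamily.

For a type $q$ and $z\in W^{k-j}$, let $\mu_j(q,z)$ be the most frequent value of
$\psi(yz)$ among the $y$ of type $q$, taking the least in case of a tie. For $x$ of
type $q$, put
\[
\mathcal E(x)=\{z:\psi(xz)\ne\mu_j(q,z)\}.
\]
Each $z\in\mathcal E(x)$ satisfies $\psi(xz)\ne\psi(yz)$ for at least half of the $y$
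of type $q$. Thus some entry of $z$ belongs to $H_{xy}$ for at least a $1/(2r)$
fraction of these $y$. At most $2r\cdot rt=h$ elements have this property, and they hit
$\mathcal E(x)$. Lemma \ref{hit} now defines a set $H(x)$ of size at most $K$ that hits
$\mathcal E(x)$. Put
\[
X_{j+1}=\{xv: x\in X_j,\ v\in H(x)\}.
\]

Record each member of $X_j$ with its type when $j<k$, and each member of $X_k$ with
its color. Tag these records with $k$. Let $\psi'(z_1,\ldots,z_{k-1})$ be the rank of
the function $(j,q)\mapsto\mu_j(q,z_1\ldots z_{k-j})$. All dictionaries go into the
table.

These data determine $\psi$. Given a $k$-tuple, let $x$ be its first entry and $z$ the
rest. As long as some entry $v$ of $z$ has $xv\in X_{|x|+1}$, move it from $z$ to the
end of $x$. If $z$ becomes empty, the color of $x$ is recorded. Otherwise $z$ avoids
$H(x)$, so $\psi(xz)=\mu_{|x|}(q,z)$, where $q$ is the recorded type of $x$. This value
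can be read from $\psi'$. In either case we know the color of a rearrangement of the
tuple, and hence its own color.

Do this for $k=r,\ldots,2$, and record the final unary coloring as well. We have used
$\binom r2$ rounds, and $\chi$ is determined by the table and at most $r^2K^rw$
records.

\smallskip\noindent{\em Subdividing.}
Spend one round naming the elements that occur in more than $r^3K^rL$ records. There
are at most $w/L$ of them. Let $Y$ be the set of all elements of $W$ named so far. Join
two elements of $W\setminus Y$ if they occur in a common record. This graph has
degrees at most $\Delta$. In the last round, name the markers given by Lemma
\ref{markers}.

The new parts are the components of the graph and the singletons from $Y$. To an
$r$-tuple $y$ in a new part, attach the numerical relation that lists
\begin{enumerate}
\item the name of $y_1$ if $y_1\in Y$, and otherwise the names of the markers in its
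component with their distances from $y_1$;
\item all records whose entries belong to $Y$ or occur in $y$, each entry being written
as a name from $Y$ or as a position in $y$.
\end{enumerate}
The new color of $y$ is the rank of this relation among all such tuples in $W$. The
dictionary goes into the table. The entries of a record that are outside $Y$ lie in one
component, so every record can be recovered from the new colors. Thus the step is
reversible. By (\ref{large}), the new classes have size at most
$\Delta L\le N_{i-1}$.

In step $i_0$ we name all elements. Each becomes a singleton colored by its name, and
the table lists the old coloring by names.

For an arbitrary labeling the estimates above may fail. However, all the objects are
still definable, with the markers being the elements named in the last round. Since
$H(x)$ always hits $\mathcal E(x)$, the step is reversible whenever names are distinct.

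It remains to bound the cost of the intended labeling. An element named in one step is
alone in its class in all later steps, so no element needs two labels. Step $i>i_0$
uses at most $2Rn/4^i$ labels, each of length $O(2^i)$. Step $i_0$ uses at most $n$
labels of bounded length. The total is $O(n)$. The labels are polynomially bounded
because $a\le n$ and $2^I=O(1+\log n)$. \eop

\subsection{Databases of arity two}\label{binary}

Now let $r=2$. With boundedly many labels we can no longer give long names to single
elements. We shall give messages to sets of elements, and store each message in the
sums of the labels over the set.

Let $\kappa_0,\ldots,\kappa_{599}$ be maps $V\to\{0,\ldots,64\}$. Together they amount
to a labeling with values at most $c_0=65^{600}$; we make no attempt to optimize this
constant. For a nonempty $B\subseteq V$, put $h(B)=\lfloor\log|B|\rfloor$. For
$i\ge0$ and $j=40h(B)+i$, the {\em $i$th bit read by $B$} is the binary digit of weight
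$4^{\lfloor j/600\rfloor}$ in
\[
\sum_{v\in B}\kappa_{j\bmod 600}(v).
\]

\begin{lemma}\label{messages}
Let $\mathcal L$ be a family of nonempty subsets of $V$, any two of which are disjoint
or nested. Give each $B\in\mathcal L$ a message of $\ell(B)\le100(h(B)+2)$ bits. Suppose
that $B\subsetneq B'$ in $\mathcal L$ implies
\[
|B'|\ge2|B|\qquad\mbox{and}\qquad 40h(B)+\ell(B)\le40h(B').
\]
Then the maps $\kappa_j$ can be chosen so that the first $\ell(B)$ bits read by each
$B\in\mathcal L$ form its message.
\end{lemma}
\pf The 600 maps can be treated separately, so fix one of them, $\kappa$. Each
requirement prescribes the digit of some weight $4^p$ in the sum of $\kappa$ over some
$B$. The requirements on one set have different exponents $p$, and these exceed the
exponents on its proper subsets. Moreover $j<140h(B)+200$ gives $4^p\le2\sqrt{|B|}$.

The {\em span} of a finite nonempty set of integers is its maximum minus its minimum.
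Its {\em mesh} is the largest difference between consecutive members. When sets are
added, their spans add, and the mesh of the sum is at most the largest of their meshes.

Process the sets $B$ from smaller to larger, and the requirements on each $B$ by
increasing $p$. Let $\Sigma$ be the set of sums over $B$ that are attainable subject to
the requirements already processed on $B$ and its subsets. Initially, $\Sigma$ is the
sum of the sets obtained for the maximal proper subsets of $B$ in $\mathcal L$ and of one
copy of $\{0,\ldots,64\}$ for each remaining element.

Inductively, $\Sigma$ has mesh at most $4^p$ just before a requirement with exponent $p$
is imposed. The integers meeting the requirement form runs of length $4^p$ with period
$2\cdot4^p$. Every run between the extremes of $\Sigma$ meets $\Sigma$. Hence, if the
span is at least $6\cdot4^p$, imposing the requirement leaves a nonempty set, reduces
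the span by at most $6\cdot4^p$, and leaves mesh at most $4^{p+1}$. The sum of the
quantities $6\cdot4^p$ over all requirements on $B$ and its subsets is at most
\[
\sum_{A\in\mathcal L,\,A\subseteq B}16\sqrt{|A|}
=16\sum_{v\in B}\ \sum_{A\in\mathcal L,\,v\in A\subseteq B}|A|^{-1/2}
\le16|B|\sum_{k\ge0}2^{-k/2}<64|B|.
\]
The unconstrained span is $64|B|$, so enough span always remains. \eop

We next describe two moves on a coherent coloring. For each fiber $X$ with $|X|>1$, fix
a maximal proper invariant equivalence $E_X$. It is obtained definably by going through
the basis relations in $X\times X$ in order, and adjoining each one for which the
generated equivalence remains proper.

\smallskip\noindent{\em Move I.} Take either $E_X$ or the partition of a fiber $X$ into
the connected components of a basis relation in $X\times X$. The move applies if there
are $m$ blocks of size $s$ and $2\le m\le(2s)^{100}$. Each block reads
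$\lceil\log m\rceil$ bits and takes them as its name.

\smallskip\noindent{\em Move II.} Take an integer matrix $f$ of one of two kinds.
\begin{enumerate}
\item[(a)] The rows and columns are the blocks of some $E_X$, and $f$ is the quotient
coloring.
\item[(b)] For a basis relation $Q\subsetneq X\times Z$, the rows are the blocks of
points of $X$ with equal out-neighborhoods, the columns are the blocks of points of $Z$
with equal in-neighborhoods, and $f$ is the incidence matrix. Both partitions are
invariant and proper.
\end{enumerate}
The move applies if $f$ has $m$ rows and any two of them differ in at least $m^{1/10}$
columns. Each column block $B$ reads 40 bits $b_1(B),\ldots,b_{40}(B)$. Each row block
$A$ takes the name
\[
\Bigl(\sum_B f(A,B)\,b_j(B)\Bigr)_{1\le j\le40}.
\]

In either move there are messages that make all the names distinct. This is clear for
Move I. In Move II, by (E), random messages give two specified rows the same name with
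probability at most $(m^{-1/20})^{40}=m^{-2}$, and there are fewer than $m^2$ pairs.

Call a basis relation $Q\subseteq X\times Z$ {\em sparse} if $|Q|\le|X||Z|/2$. Let
$\Gamma$ be the undirected graph formed by all sparse basis relations.

\begin{lemma}\label{stuck}
If a coherent coloring has more than one point and no move applies, then $\Gamma$ is
disconnected.
\end{lemma}
\pf A point that forms a fiber by itself is isolated in $\Gamma$. So we may assume that
there are no such points. Let $E_X$ have $m_X$ blocks of size $s_X$. Since Move I does
not apply,
\[
m_X>(2s_X)^{100}\ge2^{100}\qquad\mbox{and}\qquad s_X<|X|^{0.01}.
\]
Since Move II(a) does not apply, (B) shows that the quotient by $E_X$ is a clique.

Let $Q'\subseteq X\times X$ be a basis relation outside $E_X$. It meets every ordered
pair of distinct blocks, so its degree is at least $(m_X-1)/s_X$. Its components thus
have at least $m_X/s_X$ points, and there are at most $s_X^2$ of them. Since Move I does
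not apply, $Q'$ is connected. A connected graph with $N$ vertices and minimum degree
$\delta$ has diameter at most $3N/(\delta+1)$. So the undirected graph of $Q'$ has
diameter at most $3s_X^2$. It also follows that every proper invariant equivalence on
$X$ is contained in $E_X$.

We claim that each sparse basis relation $Q\subseteq X\times Z$ induces a bijection
between the blocks of $E_X$ and those of $E_Z$. Passing to the converse if necessary,
assume $|X|\le|Z|$. Form the matrix of kind (b) for $Q$, and let $d$ be the number of
ones in a row. Put $t=|X|^{0.1}$. Since Move II(b) does not apply, there are $x,y\in X$
whose rows differ, but in fewer than $t$ columns. The same is true of all pairs in the
basis relation $Q'$ containing $(x,y)$. There are two cases.
\begin{enumerate}
\item Suppose $Q'\subseteq E_X$. Consider the pairs $(x,z)\in Q$ for which some $y$ has
$(x,y)\in Q'$ and $(y,z)\notin Q$. They form an invariant relation, which is nonempty
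because all rows have $d$ ones. It therefore equals $Q$. Each $x$ has at most $s_X$
neighbors in $Q'$, so $d\le s_Xt$.
\item Suppose $Q'\not\subseteq E_X$. By the diameter bound, any two rows differ in at
most $3s_X^2t$ columns. Each column has the same proportion $\theta\le1/2$ of ones. Two
independent random rows thus differ on average in $2d(1-\theta)\ge d$ columns. Hence
$d\le3s_X^2t$.
\end{enumerate}
Column blocks have size at most $s_Z$. In both cases, then, the out-degree $e$ of $Q$ is
at most $3|X|^{0.12}|Z|^{0.01}$. From $|Z|\le e|X|$ we get $|Z|\le|X|^2$, and so
$s_Z\le|X|^{0.02}$ and $e\le3|X|^{0.14}$. The in-degree of $Q$ is at most $e$. The
invariant relations
\[
E_X\circ Q\circ E_Z\circ Q^{-1}\circ E_X
\qquad\mbox{and}\qquad
E_Z\circ Q^{-1}\circ E_X\circ Q\circ E_Z
\]
therefore have degree at most $9|X|^{0.33}<|X|$. They are reflexive unions of products
of blocks, and the quotients are cliques. Hence they equal $E_X$ and $E_Z$. This proves
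the claim.

A path in $\Gamma$ from $X$ back to $X$ follows a sequence of sparse basis relations.
Composing their bijections gives a permutation of the blocks of $E_X$ whose graph is
invariant. In a clique with more than two points, only the identity has this property.
Thus the path ends in the block in which it began, and $\Gamma$ is disconnected. \eop

\begin{proposition}\label{twoarity}
For each signature of arity at most two there is a definable reversible step such that
every database has a successful labeling with values at most $c_0$.
\end{proposition}
\pf In each part with more than one point, first pass to the coherent refinement. If
$\Gamma$ is disconnected, subdivide the part into its components and restrict the
coloring to them. A pair in different components belongs to the unique non-sparse basis
relation between its fibers, and the table lists these relations.

If $\Gamma$ is connected, some move applies by Lemma \ref{stuck}. There are
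polynomially many candidates, ordered by the colors that specify them. Perform the first
applicable one, and fail if two blocks receive the same name. Otherwise recolor each
pair $(x,y)$ by the rank of its old color together with the name, if any, of the block
of $x$. In all cases the table translates new colors into old ones. This step is
definable and reversible.

Run the procedure first with freely chosen messages, always making the names distinct.
Each step increases the number of parts or the total number of fibers, and neither
number ever decreases. So all parts are singletons after $2n$ steps.

Let $\mathcal L$ consist of the blocks that read a message during this run. After its
move, each such block is a union of fibers of the coherent refinement. For Moves I and
II(a), this is because the block is named. For Move II(b), it is because different column
blocks are adjacent to different sets of named row blocks. Later fibers are subsets of
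these fibers. Therefore any two members of $\mathcal L$ are disjoint or nested, and no set
reads twice.

Suppose $B\subsetneq B'$ in $\mathcal L$, where $B$ was one of $m\ge2$ blocks of its
fiber. That whole fiber lies in $B'$, so $|B'|\ge m|B|$ and
$h(B')\ge h(B)+\lfloor\log m\rfloor$. In both moves the message of $B$ has length at most
$40\lfloor\log m\rfloor$ and at most $100(h(B)+2)$. Lemma \ref{messages} now gives a
labeling under which every member of $\mathcal L$ reads its chosen message. By induction
on the steps, the run with this labeling is the run that we chose. \eop

\subsection{The program}\label{program}

Let $\varphi$ be an FPC sentence over the signature of $D$ and some further relation
symbols, which we call {\em guessed}. We describe a program $P_\varphi$. Every variable is
understood to be restricted to its sort by a body atom.
\begin{enumerate}
\item[] {\em Group 1.} For each guessed symbol $g$, we use a new symbol $g'$ and the
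clauses
\[
g(\overline X)\leftarrow\neg g'(\overline X),\qquad
g'(\overline X)\leftarrow\neg g(\overline X).
\]
\item[] {\em Group 2.} Each subformula $\psi$ has a predicate $p_\psi$. For an atomic
formula, a conjunction, a negation or an existential quantification, one clause defines
$p_\psi$ in the evident way. For a counting formula, the clause uses a counting literal.
The order and successor on numerical tuples are defined by stratified clauses.
\item[] {\em Group 3.} Consider an inflationary fixed point with relation variable $q$ and
body $\psi$. We give $q$, and the predicates of all subformulas of $\psi$, extra arguments
for the parameters and for a stage $\overline T$. Suppressing the parameters, we add
\[
q(\overline X,\overline T+1)\leftarrow q(\overline X,\overline T),\qquad
q(\overline X,\overline T+1)\leftarrow p_\psi(\overline X,\overline T).
\]
The tuple $\overline T$ is long enough for the iteration to stabilize, and the value of
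the fixed point is read at the last stage.
\item[] {\em Group 4.} With a new propositional letter $u$, we add
$u\leftarrow\neg p_\varphi,\neg u$.
\end{enumerate}

\begin{proposition}\label{simulate}
Restriction is a bijection from the stable models of $\edb(D)\cup P_\varphi$ to the
interpretations of the guessed symbols that satisfy $\varphi$ in $D$.
\end{proposition}
\pf Group 1 has one stable model for each interpretation. Evaluate the arithmetic
predicates and discard the ground clauses whose arithmetic conditions fail. In the
remaining clauses of Groups 2 and 3, each atom depends only on smaller subformulas or
earlier stages. Thus each interpretation has exactly one stable extension, and by
induction its predicates have their intended meanings. Group 4 retains the extensions in
which $\varphi$ holds. \eop

\section{Main Results}\label{results}

Lemma \ref{unwind} and Propositions \ref{anyarity} and \ref{twoarity} give our first
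theorem.

\begin{theorem}\label{copy}
For every finite relational signature there are a constant $C$, an FPC sentence
$\mathit{ok}$, and FPC formulas that define an ordered copy of $(D,\lambda)$ whenever
$(D,\lambda)$ satisfies $\mathit{ok}$, with the following property. Every database $D$ on
$n$ elements has a labeling $\lambda$ of cost at most $Cn$ that satisfies $\mathit{ok}$.

If the signature has arity at most two, the formulas can be chosen so that $\lambda$
need only take values up to an absolute constant $c_0$.
\end{theorem}

\begin{theorem}\label{upper}
For every generic search problem there are a constant $c$ and a program $P$ with
counting that solves it, such that each solution $S$ for a database $D$ on $n$ elements is
the restriction of at most $c^n\,a(D,S)$ stable models of $\edb(D)\cup P$. In particular,
if solutions are checked deterministically, there are at most $c^n$ stable models per
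solution.

If, in addition, instances and solutions have arity at most two, then $c$ is absolute and
$P$ guesses only the solution and a fixed number of unary predicates.
\end{theorem}
\pf Apply Theorem \ref{copy} to the signature $\sigma\cup\tau$. The guessed symbols
describe $S$, a labeling $\lambda$, and a numerical relation $g$. Let $\varphi$ say that
\begin{enumerate}
\item $\lambda$ is a labeling of cost at most $Cn$, and $(D,S,\lambda)$ satisfies
$\mathit{ok}$; and
\item $g$ codes an accepting computation of $T$ on the resulting ordered copy of $(D,S)$.
\end{enumerate}
We use one fixed code for each computation. The cost is computed by counting, and the
second condition is definable by (F1).

Take $P=P_\varphi$. By Proposition \ref{simulate}, its stable models correspond to the
triples $(S,\lambda,g)$ satisfying $\varphi$. Since acceptance does not depend on the
order, every such $S$ is a solution. By Theorem \ref{copy}, every solution occurs. For
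fixed $S$, there are at most $(2\cdot4^C)^n$ choices of $\lambda$ by (\ref{count}), and at
most $a(D,S)$ choices of $g$ for each.

If $T$ is deterministic, $g$ can be omitted. For arity at most two, $\lambda$ is given by
$c_0$ unary predicates that partition $V$, and we can take $c=c_0$. \eop

We now show that the exponent must be linear. The next theorem places no restriction on
what the program guesses.

\begin{theorem}\label{lower}
There is a generic search problem on databases with two binary relations, with a
deterministic machine and at most one solution per instance, that has the following
property. For every program $P$ with counting that solves it, there are $\varepsilon>0$ and
databases $D$ of arbitrarily large size $n$ for which $\edb(D)\cup P$ has at least
$2^{\varepsilon n}$ stable models.
\end{theorem}
\pf We use the structures of \cite{cfi92}. Let $G=(U,E)$ be a connected cubic graph with a
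linear order on $U\cup E$. Write $E(u)$ for the set of edges at $u$. For $t\in\Ft^E$, put
$\partial t(u)=\sum_{e\in E(u)}t(e)$.

Given $b:U\to\Ft$, the database $D(G,b)$ has elements $(e,i)$ with $e\in E$ and $i\in\Ft$,
and elements $(u,\alpha)$ with $u\in U$, $\alpha:E(u)\to\Ft$ and $\sum_e\alpha(e)=b(u)$.
Thus $n=7|U|$. One relation preorders the elements by their first coordinates. The other
joins $(u,\alpha)$ to $(e,\alpha(e))$ for each $e\in E(u)$.

The signature $\tau$ is empty, and the empty solution is accepted exactly when $D$ is
isomorphic to some $D(G,0)$. This can be tested in polynomial time. One recovers $G$, calls
the two elements over each edge $0$ and $1$, reads off $b$, and tests whether
$\sum_ub(u)=0$. Indeed, exchanging the two names over a set $t$ of edges adds $\partial t$
to $b$, and the vectors $\partial t$ are exactly those of sum zero.

Let $P$ solve this problem, and let $k$ bound its arities and the number of variables in
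each clause. There are $\eta>0$ and arbitrarily large cubic graphs in which every set $A$ of
at most half of the vertices has at least $\eta|A|$ outgoing edges \cite{hlw06}. Take such a
$G$. Deleting fewer than $\eta|U|/2$ edges leaves a component with more than half of the
vertices, as one sees by summing the outgoing edges of all components. Put $D_0=D(G,0)$, and
let $M$ be a stable model of $\edb(D_0)\cup P$.

The {\em scope} of $(e,i)$ is $\{e\}$, that of $(u,\alpha)$ is $E(u)$, and that of an integer
is empty. The scope of a ground atom or clause is the union of the scopes of its constants.
It has at most $3k$ edges. A vector $t$ defined on the relevant scope translates $(e,i)$ to
$(e,i+t(e))$ and $(u,\alpha)$ to $(u,\alpha+t|_{E(u)})$, and fixes the integers. In this way
$\mathcal Z=\ker\partial$ acts by automorphisms on $D_0$, and so it permutes the stable
models.

For each scope $F$, consider the stabilizer in $\mathcal Z$ of the set of atoms of $M$ with
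scope exactly $F$. It contains all members of $\mathcal Z$ that vanish on $F$. The
intersection of these subgroups is the stabilizer of $M$. Choose $F_1,\ldots,F_d$ so that each
strictly reduces the intersection so far, until that stabilizer is reached. Then the orbit of
$M$ has at least $2^d$ members. Moreover, $M$ is fixed by every member of $\mathcal Z$ that
vanishes on $B=F_1\cup\cdots\cup F_d$. It suffices to prove that
\begin{equation}\label{goal}
3kd+3k+3\ge\eta|U|/2 .
\end{equation}

Suppose not. Then for every set $F$ of at most $3k+3$ edges, the graph $G-B-F$ has a unique
component $U_F$ with more than half of the vertices. Fix $u_0\in U_\emptyset$ and put
$D_1=D(G,1_{u_0})$. This database has no solution. We shall nevertheless construct a stable
model for it. For $v\in U_F$, put
\[
\Theta_F=\{t|_F:\ t\in\Ft^E,\ t|_B=0,\ \partial t=1_{u_0}+1_v\}.
\]
This set does not depend on $v$, since we may add to $t$ a path in $G-B-F$. It has three
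further properties.
\begin{enumerate}
\item[(i)] It is nonempty, and two of its members differ by the restriction of a member of
$\mathcal Z$ that vanishes on $B$. Nonemptiness holds because $v\in U_\emptyset$.
\item[(ii)] If $F\subseteq F'$, restriction maps $\Theta_{F'}$ onto $\Theta_F$. To see this,
use the same $v\in U_{F'}\subseteq U_F$ for both.
\item[(iii)] Each $t\in\Theta_F$ is an isomorphism between the substructures of $D_0$ and
$D_1$ on the elements with scope contained in $F$. Indeed, if $E(u)\subseteq F$, then
$u\notin U_F$, so the sum of $t$ over $E(u)$ is $1_{u_0}(u)$.
\end{enumerate}

Say that sets $J$ and $J'$ of atoms over $D_0$ and $D_1$ {\em correspond} if
\[
a\in J\iff t(a)\in J'
\]
for all $F$ as above, all $t\in\Theta_F$, and all atoms $a$ with scope contained in $F$. By
(iii), $\edb(D_0)$ and $\edb(D_1)$ correspond. Let $M'$ consist of the atoms $t(a)$, where
$a\in M$, $F$ is the scope of $a$, and $t\in\Theta_F$. By (i), (ii) and the invariance of $M$,
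the sets $M$ and $M'$ correspond.

Let $\gamma$ be a ground clause of $P$ over $D_0$ with scope $F$, and let $t\in\Theta_F$. Its
negated atoms have the same values in $M$ as their translates have in $M'$. So do its counting
literals. Indeed, for each class of the preorder, (ii) lets us extend $t$ to the scope of that
class. The extension matches the elements of the class counted in $M$ with those counted in
$M'$, and integers are matched with themselves. Thus $\gamma$ survives in the reduct by $M$ if
and only if $t(\gamma)$ survives in the reduct by $M'$.

It follows by induction that the stages of the least models of the two reducts correspond.
Suppose that $\gamma$ derives $a$ at some stage, and that a translation $t$ is given. Restrict
$t$ to the scope of $a$, and extend it by (ii) to the scope of $\gamma$. The translated clause
derives $t(a)$ at the same stage. Conversely, by (ii) and (iii), every clause deriving $t(a)$
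is such a translate of a clause with head $a$.

Hence the least model of the reduct by $M'$ corresponds to $M$. Every atom over $D_1$ is a
translate of an atom over $D_0$, so that least model is $M'$. Thus $M'$ is stable, which is a
contradiction. This proves (\ref{goal}), and so $d\ge\eta n/(42k)-2$. \eop

Together, the two bounds locate the threshold at which Schlipf's theorem holds with a bound on
the number of witnesses. Below, a {\em property} of databases is always closed under
isomorphism, and $n$ is the number of elements.

\begin{corollary}
Let $b(n)\ge n$. A property is expressed, as the existence of a stable model, by a program with
counting that has $2^{O(b(n))}$ stable models if and only if it is accepted by a
nondeterministic polynomial time machine that has $2^{O(b(n))}$ accepting computations. For
$b(n)=o(n)$, the equivalence fails already for databases with two binary relations.
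\end{corollary}
\pf A machine can guess a set of atoms and check deterministically that it is stable. The
converse is Theorem \ref{upper} with $\tau$ empty. The last statement is Theorem \ref{lower}.
\eop

Theorem \ref{copy} also has consequences that do not mention logic programs.

\begin{corollary}\label{monadic}
Consider a signature of arity at most two.
\begin{enumerate}
\item Every polynomial time property is expressed by a sentence
$\exists X_1\cdots\exists X_{c_0}\,\varphi$, where the $X_i$ range over subsets of $V$ and
$\varphi$ is in FPC.
\item With any fixed number of existentially quantified subsets of either sort, such sentences
express exactly the properties decidable in polynomial time with $O(n)$ nondeterministic bits.
\end{enumerate}
For arbitrary signatures, (2) holds if one may also quantify existentially over a labeling of
cost $O(n)$.
\end{corollary}
\pf Guess the labeling, check $\mathit{ok}$, and run the machine on the ordered copy by (F1).
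Its $O(n)$ nondeterministic bits, if any, are supplied by a fixed number of subsets of
$\{0,\ldots,n\}$. Conversely, all the guessed objects can be written with $O(n)$ bits, and FPC
is evaluated in polynomial time. \eop

\begin{corollary}
There are constants $c_0$ and $k$ such that every finite graph has a vertex coloring with at most
$c_0$ colors, not necessarily proper, for which the $k$-dimensional Weisfeiler--Leman algorithm
distinguishes the colored graph from every non-isomorphic colored graph.
\end{corollary}
\pf For fixed FPC formulas there is a $k$ such that structures not distinguished in dimension $k$
agree on the sentences and numerical relations that these formulas define \cite{cfi92,ot97}. Take
the coloring given by Theorem \ref{copy}. A colored graph not distinguished from ours satisfies
$\mathit{ok}$ and has the same ordered copy. \eop

We do not know whether boundedly many colors suffice in Theorem \ref{copy} when the arity exceeds
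two. There we have proved a bound only on the average length of a label. We have also not
determined the best base $c$ in Theorem \ref{upper}, and the constant $\varepsilon$ in Theorem
\ref{lower} depends on the program.

\begin{thebibliography}{99}

\bibitem{acgl21} R. Abboud, \.I. \.I. Ceylan, M. Grohe and T. Lukasiewicz. The surprising power of
graph neural networks with random node initialization. {\em Proc. IJCAI}, 2021.

\bibitem{ba81} L. Babai. On the order of uniprimitive permutation groups. {\em Annals of
Mathematics} 113 (1981), 553--568.

\bibitem{ba19} L. Babai. Canonical form for graphs in quasipolynomial time: preliminary report.
{\em Proc. STOC}, 2019.

\bibitem{cfi92} J.-Y. Cai, M. F\"urer and N. Immerman. An optimal lower bound on the number of
variables for graph identification. {\em Combinatorica} 12 (1992), 389--410.

\bibitem{cp19} G. Chen and I. Ponomarenko. {\em Coherent Configurations}. Central China Normal
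University Press, 2019.

\bibitem{cg84} D. G. Corneil and M. K. Goldberg. A non-factorial algorithm for canonical numbering
of a graph. {\em Journal of Algorithms} 5 (1984), 345--362.

\bibitem{drr08} A. Dawar, D. Richerby and B. Rossman. Choiceless polynomial time, counting and the
Cai--F\"urer--Immerman graphs. {\em Annals of Pure and Applied Logic} 152 (2008), 31--50.

\bibitem{er45} P. Erd\H{o}s. On a lemma of Littlewood and Offord. {\em Bulletin of the American
Mathematical Society} 51 (1945), 898--902.

\bibitem{fa74} R. Fagin. Generalized first-order spectra and polynomial-time recognizable sets. In
{\em Complexity of Computation}, SIAM--AMS Proceedings 7, 1974, 43--73.

\bibitem{fg06} J. Flum and M. Grohe. {\em Parameterized Complexity Theory}. Springer, 2006.

\bibitem{gl88} M. Gelfond and V. Lifschitz. The stable model semantics for logic programming.
{\em Proc. ICLP/SLP}, 1988, 1070--1080.

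\bibitem{go83} M. K. Goldberg. A nonfactorial algorithm for testing isomorphism of two graphs.
{\em Discrete Applied Mathematics} 6 (1983), 229--236.

\bibitem{gr17} M. Grohe. {\em Descriptive Complexity, Canonisation, and Definable Graph Structure
Theory}. Cambridge University Press, 2017.

\bibitem{hlw06} S. Hoory, N. Linial and A. Wigderson. Expander graphs and their applications.
{\em Bulletin of the American Mathematical Society} 43 (2006), 439--561.

\bibitem{ks91} D. B. Kemp and P. J. Stuckey. Semantics of logic programs with aggregates.
{\em Proc. ISLP}, 1991, 387--401.

\bibitem{lt18} M. C. Laskowski and C. A. Terry. Jumps in speeds of hereditary properties in finite
relational languages. arXiv:1803.10575.

\bibitem{lu99} E. M. Luks. Hypergraph isomorphism and structural equivalence of Boolean functions.
{\em Proc. STOC}, 1999, 652--658.

\bibitem{mr03} V. W. Marek and J. B. Remmel. On the expressibility of stable logic programming.
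{\em Theory and Practice of Logic Programming} 3 (2003), 551--567.

\bibitem{ot97} M. Otto. {\em Bounded Variable Logics and Counting}. Springer, 1997.

\bibitem{sch95} J. S. Schlipf. The expressive powers of the logic programming semantics.
{\em Journal of Computer and System Sciences} 51 (1995), 64--86.

\bibitem{sw19} P. Schweitzer and D. Wiebking. A unifying method for the design of algorithms
canonizing combinatorial objects. {\em Proc. STOC}, 2019.

\bibitem{se96} \'A. Seress. The minimal base size of primitive solvable permutation groups.
{\em Journal of the London Mathematical Society} 53 (1996), 243--255.

\bibitem{sns02} P. Simons, I. Niemel\"a and T. Soininen. Extending and implementing the stable model
semantics. {\em Artificial Intelligence} 138 (2002), 181--234.

\bibitem{zkt85} V. N. Zemlyachenko, N. M. Korneenko and R. I. Tyshkevich. Graph isomorphism problem.
{\em Journal of Soviet Mathematics} 29 (1985), 1426--1481.

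\end{thebibliography}

\end{document}
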